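\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Cram\'er large deviations for martingales:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Grama and Liu (C. R. Acad. Sci. Paris, 2014) stated a Cram\'er type expansion for martingales whose differences satisfy a conditional Cram\'er condition and whose quadratic characteristic at time $n$ is uniformly close to $1$. We show that this expansion is false as stated: the term $(\log n)/\sqrt n$ in its remainder has to be replaced by $(\log n)^2/\sqrt n$. We prove the corrected expansion for $n\ge2$, under the same conditions and in the same range $0\le x\le\alpha\sqrt n$. The proof is short and self-contained. After the usual change of measure, the normal approximation comes from one explicit supersolution of the heat equation. Under the conditional Bernstein condition, the same proof gives the original remainder.
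\end{abstract}

\section{Introduction}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. If $X_n$ is the standardized sum of $n$ i.i.d.\ random variables with a finite exponential moment, a theorem of Cram\'er \cite{Cr38} gives
\begin{equation}\label{cramer}
\PP(X_n>x)=\big(1-\Phi(x)\big)\big(1+o(1)\big)
\end{equation}
for $0\le x=o(n^{1/6})$.

From now on, $(\xi_i,\F_i)_{1\le i\le n}$ are square integrable martingale differences, with $\F_0$ trivial. We write
\[
X_k=\sum_{i=1}^k\xi_i,\qquad \sigma_i^2=\E(\xi_i^2|\F_{i-1}),\qquad \langle X\rangle_k=\sum_{i=1}^k\sigma_i^2 .
\]
Suppose that $|\langle X\rangle_n-1|\le\delta^2$. For differences bounded by a multiple of $n^{-1/2}$ and $\delta=0$, Bolthausen \cite{Bo82} found the exact rate $(\log n)/\sqrt n$ in the central limit theorem. Ra\v{c}kauskas \cite{Ra95} and Grama and Haeusler \cite{GH00} extended (\ref{cramer}) to bounded differences. Fan, Grama and Liu \cite{FGL13} replaced boundedness by the conditional Bernstein condition
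\begin{equation}\label{bern}
|\E(\xi_i^k|\F_{i-1})|\le\tfrac12\,k!\,(H/\sqrt n)^{k-2}\sigma_i^2,\qquad k\ge2,\quad 1\le i\le n.
\end{equation}
They proved that, for some $\alpha>0$ and all $0\le x\le\alpha\sqrt n$ and $\delta\le\alpha$,
\begin{equation}\label{claim}
\left|\log\frac{\PP(X_n>x)}{1-\Phi(x)}\right|\le C\left(\frac{x^3}{\sqrt n}+x^2\delta^2+(1+x)\Big(\frac{\log n}{\sqrt n}+\delta\Big)\right).
\end{equation}
See \cite{FGL20,FS24} for later extensions. Theorem 2.1 of Fan, Grama and Liu \cite{FGL14} asserts that (\ref{claim}) also holds under the conditional Cram\'er condition (A1) below.

This note concerns that theorem. \emph{It cannot be proved as stated, because it is false}, already for $x=\delta=0$. We give a short proof of it with $(\log n)^2$ in place of $\log n$, and we show that this change is necessary. The change does not affect the order of the bound for $x\ge\log n$, nor the two asymptotic consequences drawn in \cite{FGL14}.

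We keep the change of measure of \cite{GH00}. The hard step in that method is a Berry--Esseen bound under the new measure. Its proofs in \cite{GH00,FGL13} descend from \cite{Bo82}. They combine a smoothing inequality, a random time change, and an inequality in which the unknown Kolmogorov distance appears on both sides. We need none of these. We add two explicit terms to $\Phi(y/\sqrt v)$, so that the resulting function dominates the indicator at the final time and absorbs the Taylor error at each step. The bound is then a telescoping sum.

Evaluating $\Phi(y/\sqrt v)$ along a martingale and its remaining variance is classical \cite{Bo82,GH00,Fa19}. So is proving a martingale inequality by exhibiting a special majorant, which is Burkholder's method (see \cite{Os12}). Ramdas and Martinez-Taboada \cite{RM26} turn $\Phi(y/\sqrt v)$ into a supermartingale by adding a reserve that decreases linearly in time. Our correction depends on $(y,v)$, and this is what yields the sharp rate. Our counterexample adapts Bolthausen's device \cite{Bo82} of inserting skewed steps when the martingale is near the threshold. A squared logarithm also occurs in the work of Su and Sun \cite{SS26}, who obtain the order $(\log n)^2/\sqrt n$ for the normal approximation of martingales over rectangles in fixed dimension $d\ge2$, under exponential moment conditions. We claim no priority for that rate in the uniform distance. No result of these papers is used in the proofs.

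Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constants ($c_0,c_1,H,K,\beta$) in the hypotheses in force. We use the standard bounds
\begin{equation}\label{mills}
\frac{\varphi(u)}{1+u}\le1-\Phi(u)\le\min\{2,1/u\}\,\varphi(u),\qquad u\ge0 .
\end{equation}

\section{Main results}

The conditions of \cite{FGL14} are the following, with $c_0,c_1>0$ and $\delta\ge0$.
\begin{description}
\item[(A1)] $\E(\exp\{c_0\sqrt n\,|\xi_i|\}\,|\,\F_{i-1})\le c_1$ a.s., for $1\le i\le n$.
\item[(A2)] $|\langle X\rangle_n-1|\le\delta^2$ a.s.
\end{description}

\begin{theorem}\label{th1}
Assume (A1) and (A2), with $n\ge2$. There are $\alpha,C>0$, depending only on $c_0$ and $c_1$, such that for $0\le x\le\alpha\sqrt n$ and $\delta\le\alpha$,
\begin{equation}\label{main}
\left|\log\frac{\PP(X_n>x)}{1-\Phi(x)}\right|\le C\left(\frac{x^3}{\sqrt n}+x^2\delta^2+(1+x)\Big(\frac{(\log n)^2}{\sqrt n}+\delta\Big)\right).
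\end{equation}
The same holds with $\PP(X_n\ge x)$ or $\PP(X_n<-x)$ in the numerator. In particular, each of these probabilities equals $(1-\Phi(x))(1+o(1))$ for $0\le x=o(\min\{n^{1/6},\delta^{-1}\})$, as $\min\{n,\delta^{-1}\}\to\infty$.
\end{theorem}

The squared logarithm cannot be improved.

\begin{theorem}\label{th2}
Let $c_0>0$ and $c_1=2e^{2c_0^2}$. There are $c>0$ and $n_0$, depending only on $c_0$, with the following property. For each $n\ge n_0$ and each $0\le x\le\log n$, there is a martingale satisfying (A1) and $\langle X\rangle_n=1$ for which
\[
\frac{\PP(X_n>x)}{1-\Phi(x)}\ge1+c\,(1+x)\frac{(\log n)^2}{\sqrt n}.
\]
\end{theorem}

Thus (A1) and (A2) fail to imply (\ref{claim}) along every pair of sequences $x=o(\log n)$ and $\delta=o((\log n)^2/\sqrt n)$, even if $C$ may depend on $c_0$ and $c_1$. The faulty step in \cite{FGL14} is Lemma 3.4, whose case $\lambda=0$ contradicts Theorem \ref{th2}. That lemma is justified there by analogy with the Bernstein case. However, (\ref{bern}) gives $\E(|\xi_i|^3|\F_{i-1})\le C\sigma_i^2/\sqrt n$ and (A1) does not: under (A1), a small conditional variance may come from rare jumps of order $(\log n)/\sqrt n$.

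Outside this range of $(x,\delta)$, or when such jumps are excluded, we recover the original bound.

\begin{corollary}\label{cor}
Assume (A2), with $n\ge2$, and let $\beta>0$. In each of the following cases, (\ref{claim}) holds for $0\le x\le\alpha\sqrt n$ and $\delta\le\alpha$:
\begin{itemize}
\item[(i)] (A1) holds, and either $x\ge\beta\log n$ or $\delta\ge\beta(\log n)^2/\sqrt n$;
\item[(ii)] (A1) holds, and $n\sigma_i^2\ge\beta$ a.s.\ for all $i$;
\item[(iii)] the Bernstein condition (\ref{bern}) holds.
\end{itemize}
Here $\alpha$ and $C$ depend only on $c_0,c_1,\beta$ in (i) and (ii), and only on $H$ in (iii).
\end{corollary}

The moderate deviation principle of \cite{FGL14} is unaffected. Indeed, if $\delta\to0$, $a_n\to\infty$ and $a_n=o(\sqrt n)$, then (\ref{main}) still gives $a_n^{-2}\log\PP(\pm X_n>a_nx)\to-x^2/2$ for every $x\ge0$.

\section{Proof of the expansion}

Put $\rho_i(t)=\E(|\xi_i|^3e^{t|\xi_i|}\,|\,\F_{i-1})$. To treat (A1) and (\ref{bern}) together, we use the following condition of Sakhanenko type (compare \cite{FGL20}), in which $0<\epsilon\le h$ and $K\ge1$.
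\begin{description}
\item[(A3)] $\sum_{i=1}^n\rho_i(1/\epsilon)\le K\epsilon$, and $\rho_i(1/h)\le Kh\,(\sigma_i^2+h^3/n)$ for $1\le i\le n$.
\end{description}
Under (A1), $\epsilon$ will be of order $1/\sqrt n$ and $h$ of order $(\log n)/\sqrt n$. In Lemmas \ref{tilt}, \ref{clt} and \ref{tail} we assume (A2) and (A3), with $\delta\le1$ and $h\le1/e$.

For $0\le\lambda\le1/\epsilon$, define the conjugate measure $\PP_\lambda$ of \cite{GH00} by
\[
\kappa_i(\lambda)=\log\E(e^{\lambda\xi_i}|\F_{i-1}),\qquad \Psi_n=\sum_{i=1}^n\kappa_i(\lambda),\qquad d\PP_\lambda=e^{\lambda X_n-\Psi_n}\,d\PP .
\]
Passing to $\PP_\lambda$ multiplies the conditional law of $\xi_i$ given $\F_{i-1}$ by $e^{\lambda\xi_i-\kappa_i(\lambda)}$. Hence the variables $\eta_i=\xi_i-\kappa_i'(\lambda)$ are martingale differences under $\PP_\lambda$, with conditional second and third moments $\kappa_i''(\lambda)$ and $\kappa_i'''(\lambda)$. We have $X_n=Y_n+B_n$, where
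\[
Y_k=\sum_{i=1}^k\eta_i,\qquad B_n=\sum_{i=1}^n\kappa_i'(\lambda).
\]

\begin{lemma}\label{tilt}
For $0\le\lambda\le1/\epsilon$ and $t\ge0$,
\begin{gather}
\E_\lambda(|\eta_i|^3e^{t|\eta_i|}\,|\,\F_{i-1})\le8\rho_i(\lambda+2t),\qquad
|\E_\lambda(\eta_i^2|\F_{i-1})-\sigma_i^2|\le8\lambda\rho_i(\lambda),\label{mom}\\
|B_n-\lambda|\le C(\lambda^2\epsilon+\lambda\delta^2),\qquad
|\Psi_n-\lambda^2/2|\le C\lambda(\lambda^2\epsilon+\lambda\delta^2).\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
The function $f(y)=|y|^3e^{t|y|}$ is even and convex, so $f(\eta_i)\le\frac12f(2\xi_i)+\frac12f(2\kappa_i'(\lambda))$. Jensen's inequality gives $\kappa_i(\lambda)\ge0$ and
\[
\E_\lambda(f(\eta_i)|\F_{i-1})\le\E_\lambda(f(2\xi_i)|\F_{i-1})\le8\rho_i(\lambda+2t).
\]
The case $t=0$ shows that $|\kappa_i'''|\le8\rho_i(\lambda)$ on $[0,\lambda]$. Since $\kappa_i(0)=\kappa_i'(0)=0$ and $\kappa_i''(0)=\sigma_i^2$, successive integrations give
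\[
|\kappa_i''(\lambda)-\sigma_i^2|\le8\lambda\rho_i(\lambda),\quad
|\kappa_i'(\lambda)-\lambda\sigma_i^2|\le4\lambda^2\rho_i(\lambda),\quad
|\kappa_i(\lambda)-\tfrac12\lambda^2\sigma_i^2|\le2\lambda^3\rho_i(\lambda).
\]
The first bound completes (\ref{mom}). Summing the other two over $i$ gives (\ref{drift}).
\end{proof}

We now define the supersolution. Let $\psi(z)=1/(1+z^2)$ and $\gamma=8/\varphi(4)$. Fix $0<m\le r\le1$ and $0\le\lambda\le1/m$. For $y\in\mathbb R$ and $v\ge r^2$, write $s=\sqrt v$ and $z=y/s$, and set
\[
U(y,v)=\Phi(z)+a(s)\varphi(z)+b(s)\psi(z),
\]
where
\[
a(s)=\frac{4r}{s}+\gamma m\Big(\frac1s\log\frac sr+\lambda\Big),\qquad b(s)=m\Big(\frac1s+\lambda\Big).
\]
The term $b\psi$ makes $U$ a strict supersolution for large $|z|$, and the term $a\varphi$ does so for bounded $|z|$. The logarithm comes from solving $(sa)'=\gamma b$.

\begin{lemma}\label{barrier}
Let $w=(s^{-3}+\lambda s^{-2})\psi(z)$. With an absolute constant $C$,
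\begin{gather}
U_v-\tfrac12U_{yy}\ge\tfrac14\,m\,w,\label{super}\\
s^2|U_{yy}|+s^3|U_{yyy}|+s^4|U_{vv}|\le C\psi(z),\label{deriv}\\
U(y,v)\ge\one_{\{y\ge0\}}\quad\text{for } r^2\le v\le3r^2,\label{final}\\
U(y,1+2r^2)\le\Phi(y)+C(r+m|\log m|+\lambda m).\label{initial}
\end{gather}
\end{lemma}

\begin{proof}
On functions of $(s,z)$, the operator $2v\partial_v$ acts as $s\partial_s-z\partial_z$. So for $F=p(s)f(z)$,
\[
2v\big(F_v-\tfrac12F_{yy}\big)=(sp)'f-p\,(f+zf'+f'').
\]
This vanishes for $F=\Phi(z)$. Moreover,
\[
\varphi+z\varphi'+\varphi''=0,\qquad \psi+z\psi'+\psi''=-\psi+8\psi^2-8\psi^3,\qquad (sa)'=\gamma b,\qquad (sb)'\ge0 .
\]
Therefore
\[
2v\big(U_v-\tfrac12U_{yy}\big)\ge b\,(\gamma\varphi+\psi-8\psi^2)\ge\tfrac12\,b\,\psi,
\]
because $\gamma\varphi\ge8$ for $|z|\le4$, and $8\psi\le1/2$ for $|z|>4$. This is (\ref{super}).

Both $a$ and $b$ are linear combinations of $1$, $r/s$ and $(r/s)\log(s/r)$, with coefficients in $[0,\gamma]$. These three functions are bounded by $1$ for $s\ge r$, and $s\partial_s$ preserves their span. For $f\in\{\Phi,\varphi,\psi\}$, the functions $f''$, $f'''$, $zf'$ and $z^2f''$ are $O(\psi)$, as is $\varphi$. Since $v^2\partial_v^2=(v\partial_v)^2-v\partial_v$, we obtain (\ref{deriv}).

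If $s\le2r$, then $a(s)\ge2$, and (\ref{final}) follows from (\ref{mills}). If $s^2=1+2r^2$, then $|\Phi(y/s)-\Phi(y)|\le\log s\le r^2$ and $\log(s/r)\le1+|\log m|$. This gives (\ref{initial}).
\end{proof}

The Berry--Esseen bound now follows from two Taylor expansions.

\begin{lemma}\label{clt}
For $0\le\lambda\le1/\epsilon$,
\[
\sup_u|\PP_\lambda(Y_n\le u)-\Phi(u)|\le C(\lambda h+h|\log h|+\delta).
\]
\end{lemma}

\begin{proof}
Take $m=Mh$ and $r=m+\delta$, where $M\ge3$ will depend only on $K$. We may assume $r\le1$ and $\lambda m\le1$, since otherwise the bound is trivial. Then $\lambda+2/r\le1/h$. The sequence
\[
v_k=1+2r^2-\langle X\rangle_k
\]
is predictable and nonincreasing, and $r^2\le v_n\le3r^2$.

Fix $u$ and $i$, and put $\rho=\rho_i(1/h)$. Functions written without arguments are evaluated at the $\F_{i-1}$-measurable point $(y,v)=(Y_{i-1}-u,v_i)$. Since $|\psi'|\le\psi$, we have $\psi(z+t)\le e^{|t|}\psi(z)$. Taylor's formula in $y$, together with (\ref{deriv}) and (\ref{mom}) for $t=1/r$, gives
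\[
\E_\lambda\big(U(y+\eta_i,v)\,|\,\F_{i-1}\big)\le U+\tfrac12\sigma_i^2U_{yy}+C\rho\,w .
\]
Next, $\sigma_i^3\le\rho\le Kh(\sigma_i^2+h^2)$, so $\sigma_i\le2Kh\le2Ks$. The bound $C/(v^2+vy^2)$ on $|U_{vv}|$ in (\ref{deriv}) decreases in $v$. Taylor's formula in $v$ therefore gives
\[
U(y,v+\sigma_i^2)\ge U+\sigma_i^2U_v-C\sigma_i^4s^{-4}\psi(z)\ge U+\sigma_i^2U_v-C\rho\,w .
\]
Subtracting and using (\ref{super}), we get
\[
\E_\lambda\big(U(Y_i-u,v_i)\,|\,\F_{i-1}\big)-U(Y_{i-1}-u,v_{i-1})\le\big(C_1\rho-\tfrac14Mh\sigma_i^2\big)\,w,
\]
where $C_1\ge1$ depends on $K$ but not on $M$. Choose $M=4KC_1$. By (A3) and $w\le2h^{-3}$, the right side is at most $2KC_1h/n$. Summing over $i$ and using (\ref{final}) and (\ref{initial}),
\begin{align*}
\PP_\lambda(Y_n\ge u)\le\E_\lambda U(Y_n-u,v_n)&\le U(-u,1+2r^2)+Ch\\
&\le1-\Phi(u)+C(\lambda h+h|\log h|+\delta).
\end{align*}
The bounds (\ref{mom}) also hold for $-\eta_i$. So the same inequality holds for $-Y_n$, and the lemma follows.
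\end{proof}

It remains to return to the measure $\PP$. Set
\[
\Delta(x)=x^2\epsilon+x(\delta^2+h)+h|\log h|+\delta .
\]

\begin{lemma}\label{tail}
There is $\alpha>0$, depending only on $K$, such that for $h,\delta\le\alpha$ and $0\le x\le\alpha/\epsilon$,
\[
e^{-C(1+x)\Delta(x)}\le\frac{\PP(X_n>x)}{1-\Phi(x)}\le\frac{\PP(X_n\ge x)}{1-\Phi(x)}\le e^{C(1+x)\Delta(x)} .
\]
\end{lemma}

\begin{proof}
For $0\le\lambda\le1/\epsilon$, let $W=X_n-\lambda=Y_n+(B_n-\lambda)$. By (\ref{mom}), $\E_\lambda Y_n^2\le2+8K$. Hence Lemmas \ref{tilt} and \ref{clt} provide $C_2\ge1$ such that $D=C_2\Delta(\lambda)$ satisfies
\[
\sup_u|\PP_\lambda(W\le u)-\Phi(u)|\le D,\qquad \E_\lambda|W|\le C_2+D,\qquad |\Psi_n-\lambda^2/2|\le\lambda D .
\]
By the last bound, for every event $A$ there is $\theta\in[-1,1]$ with
\begin{equation}\label{back}
\PP(A)=e^{-\lambda^2/2+\theta\lambda D}\,\E_\lambda(e^{-\lambda W}\one_A).
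\end{equation}
We compare this expectation with
\[
J(\lambda)=\int_0^\infty e^{-\lambda u}\varphi(u)\,du=e^{\lambda^2/2}\big(1-\Phi(\lambda)\big)\ge\frac1{3(1+\lambda)} .
\]

\emph{Upper bound.} Take $\lambda=x$. The function $u\mapsto e^{-xu}\one_{\{u\ge0\}}$ has total variation at most $2$, so
\[
\E_x(e^{-xW}\one_{\{W\ge0\}})\le J(x)+2D\le J(x)\,e^{6(1+x)D}.
\]
Now apply (\ref{back}).

\emph{Lower bound.} Let $0<\lambda\le1/\epsilon$ and $t\ge20C_2D$. We claim that
\begin{equation}\label{shift}
\PP_\lambda(-t<W\le u+t)\ge\Phi(u)-\tfrac12,\qquad u\ge0 .
\end{equation}
If $D\le1/9$, the left side is at least $\Phi(u)-\Phi(-9D)-2D$, which suffices because $9\varphi(1)>2$. If $D>1/9$, then $\E_\lambda|W|\le t/2$, and the left side is at least $1/2$ by Markov's inequality.

Integrating (\ref{shift}) against $\lambda e^{-\lambda u}\,du$ on $(0,\infty)$ gives $e^{\lambda t}\,\E_\lambda(e^{-\lambda W}\one_{\{W>-t\}})\ge J(\lambda)$. By (\ref{back}),
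\begin{equation}\label{low}
\PP(X_n>\lambda-t)\ge e^{-2\lambda t}\big(1-\Phi(\lambda)\big).
\end{equation}
Choose $t=160C_2^2\Delta(x)$ and $\lambda=x+t$. If $\alpha$ is small, then $t\le1+x$, and so $\lambda\le1+2x\le1/\epsilon$. Also $\Delta(\lambda)\le\Delta(1+2x)\le8\Delta(x)$, so (\ref{low}) applies. By (\ref{mills}), the derivative of $-\log(1-\Phi)$ is at most $1+\lambda$ on $[x,\lambda]$. Hence
\[
\PP(X_n>x)\ge e^{-(1+3\lambda)t}\big(1-\Phi(x)\big)\ge e^{-6(1+x)t}\big(1-\Phi(x)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\epsilon=3/(c_0\sqrt n)$ and $h=2\epsilon\log n\ge\epsilon$. Then (A1) reads $\E(e^{3|\xi_i|/\epsilon}|\F_{i-1})\le c_1$. Since $|\xi_i|^3\le6\epsilon^3e^{|\xi_i|/\epsilon}$, we have
\begin{equation}\label{check}
\rho_i(1/\epsilon)\le6c_1\epsilon^3,\qquad
\rho_i(1/h)\le e\,h\,\sigma_i^2+6c_1\epsilon^3e^{-h/\epsilon},
\end{equation}
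where the second bound comes from splitting at $|\xi_i|=h$. As $e^{-h/\epsilon}=n^{-2}$, condition (A3) holds with $K=K(c_0,c_1)$.

For $n$ at least some $n_1=n_1(c_0,c_1)$, the number $h$ is small enough for Lemma \ref{tail}. That lemma gives (\ref{main}), also for $\PP(X_n\ge x)$, because
\[
xh\le\epsilon\big(x^2+(\log n)^2\big),\qquad h|\log h|\le C\frac{(\log n)^2}{\sqrt n},\qquad x^2\le1+x^3 .
\]

For $2\le n<n_1$, it suffices to bound $\PP(X_n>x)$ below by a positive constant. For small $\alpha$ we have $1/2\le\E X_n^2\le2$ and $\E|X_n|^3\le C$. By the Cauchy--Schwarz inequality,
\[
c\le\frac{(\E X_n^2)^2}{2\,\E|X_n|^3}\le\tfrac12\E|X_n|=\E X_n^+\le x+\sqrt{2\,\PP(X_n>x)} .
\]
So it is enough to take $\alpha\sqrt{n_1}\le c/2$. Finally, the left tail is obtained by considering $-X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i), the right sides of (\ref{claim}) and (\ref{main}) have the same order. In case (ii), the first bound in (\ref{check}) gives $\rho_i(1/\epsilon)\le C\epsilon\sigma_i^2$. In case (iii), take $\epsilon=4H/\sqrt n$. Expanding the right side of $|y|^3e^{|y|}\le2y^2\cosh(2y)$ in a power series gives
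\[
\rho_i(1/\epsilon)\le\epsilon\,\sigma_i^2\sum_{j\ge0}(2j+2)(2j+1)4^{-j}=C\epsilon\,\sigma_i^2 .
\]
Thus in cases (ii) and (iii), condition (A3) holds with $h=\epsilon$. Lemma \ref{tail} gives (\ref{claim}) for large $n$, and bounded $n$ is treated as above.
\end{proof}

\section{Proof of Theorem \ref{th2}}

This section does not use the previous one. Throughout, $n$ is large, and all estimates are uniform in $0\le x\le\log n$.

\medskip\noindent\emph{Construction.} Put
\[
\tau=n^{-1/16},\qquad h=\frac{\log(1/\tau)}{c_0\sqrt n}.
\]
Split $\{1,\dots,n\}$ into three consecutive blocks, each of length at least $n/4$. Choose deterministic numbers $\sigma_k^2$, constant on each block, whose sums over the three blocks are $1-\tau$, $\tau-\tau^2$ and $\tau^2$. Let $I$ be the middle block, and let $\sigma^2\le4\tau/n$ be the value of $\sigma_k^2$ on $I$. Set $v_k=\sum_{j>k}\sigma_j^2$. Then $\tau^2\le v_k<v_{k-1}\le\tau$ for $k\in I$, and $\sigma^2/h^2=o(\tau)$.

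Let $\zeta$ equal $-h$ with probability $\sigma^2/(h^2+\sigma^2)$, and $\sigma^2/h$ otherwise. Then
\[
|\zeta|\le h,\qquad \E\zeta=0,\qquad \E\zeta^2=\sigma^2,\qquad \E\zeta^3=\sigma^2\Big(\frac{\sigma^2}h-h\Big)\le-\frac{h\sigma^2}2 .
\]
Define the $\xi_k$ recursively, with their natural filtration. For $k\in I$, let
\[
G_k=\big\{|X_{k-1}-x|\le\tfrac12\sqrt{v_k}\big\}.
\]
Given the past, $\xi_k$ has the law of $\zeta$ if $k\in I$ and $G_k$ occurs. Otherwise it is centered normal with variance $\sigma_k^2$.

Clearly $\langle X\rangle_n=1$. The normal steps satisfy (A1) with $c_1=2e^{2c_0^2}$, since $n\sigma_k^2\le4$. So do the other steps, since
\[
\E e^{c_0\sqrt n|\zeta|}\le\frac{\sigma^2}{h^2\tau}+\tau^{-\sigma^2/h^2}=1+o(1).
\]

\medskip\noindent\emph{A telescoping identity.} Let $N$ be standard normal, and take $N$ and $\zeta$ independent of the martingale. For a bounded measurable $g$, put $g_t(y)=\E g(y+\sqrt t\,N)$. Fix $l\le n$ and sum the increments of $k\mapsto\E g_{v_k-v_l}(X_k)$ for $k\le l$. The normal steps contribute nothing, so
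\begin{multline}\label{tele}
\E g(X_l)-\E g\big(\sqrt{1-v_l}\,N\big)\\
=\sum_{k\in I,\ k\le l}\E\Big[\one_{G_k}\big(g_{v_k-v_l}(X_{k-1}+\zeta)-g_{v_k-v_l}(X_{k-1}+\sigma N)\big)\Big].
\end{multline}
We apply this twice. In both cases the Taylor terms of order at most two cancel. Put
\[
S=h\sigma^2\sum_{k\in I}v_k^{-3/2}\,\PP(G_k).
\]

\medskip\noindent\emph{The skewed steps increase the tail.} Take $l=n$ and $g=\one_{(x,\infty)}$, so that $g_v(y)=\Phi((y-x)/\sqrt v)$. For $|z|\le1/2$ we have $\Phi'''(z)=(z^2-1)\varphi(z)\le-1/4$. Hence $g_{v_k}'''(X_{k-1})\le-\frac14v_k^{-3/2}$ on $G_k$, while $|g_{v_k}^{(4)}|\le Cv_k^{-2}$ everywhere. The $k$th term of (\ref{tele}) is therefore at least
\[
\PP(G_k)\Big(\tfrac1{48}\,h\sigma^2v_k^{-3/2}-Ch^2\sigma^2v_k^{-2}\Big).
\]
Since $h/\sqrt{v_k}\le h/\tau\to0$, it follows that
\begin{equation}\label{gain}
\PP(X_n>x)-\big(1-\Phi(x)\big)\ge S/50 .
\end{equation}

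\medskip\noindent\emph{The skewed steps occur often enough.} Fix a smooth function $\chi$ with $\one_{[-1/4,1/4]}\le\chi\le\one_{[-1/2,1/2]}$. For $j\in I$, take $l=j-1$ and $g(y)=\chi((y-x)/\sqrt{v_j})$. Then $|g_t'''|\le C\tau^{-3}$ for all $t\ge0$. So the right side of (\ref{tele}) is bounded in absolute value by
\[
C\tau^{-3}h\sigma^2\sum_{k\in I}\PP(G_k)\le C\tau^{-3}S .
\]
Since $v_{j-1}\le\tau$ and $x\le\log n$, the density of $\sqrt{1-v_{j-1}}\,N$ equals $(1+o(1))\varphi(x)$ on the interval $|y-x|\le\frac14\sqrt{v_j}$. Hence
\[
\PP(G_j)\ge\E g(X_{j-1})\ge\tfrac14\varphi(x)\sqrt{v_j}-C\tau^{-3}S .
\]
Multiply by $h\sigma^2v_j^{-3/2}$ and sum over $j\in I$. Using
\[
\sum_{j\in I}\frac{\sigma^2}{v_j}\ge\int_{\tau^2}^{\tau}\frac{dv}v=\log\frac1\tau,\qquad \sum_{j\in I}\sigma^2v_j^{-3/2}\le\tau^{-3},
\]
we obtain
\[
S\ge\tfrac14\varphi(x)\,h\log(1/\tau)-Ch\tau^{-6}S .
\]
Here $h\tau^{-6}=O(n^{-1/8}\log n)\to0$, so $S\ge c\,\varphi(x)(\log n)^2/\sqrt n$. By (\ref{mills}), $\varphi(x)\ge\frac13(1+x)(1-\Phi(x))$. Together with (\ref{gain}), this proves the theorem. \qed

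\end{document}
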